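# How Many Features Can *sup*-HSIC Retain? A Dimension-Free Bessel Inequality over All Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening procedure is useful only if the set it returns is small. The standard size guarantees rest on Bessel's inequality, which requires all features to be compared with one representation of the response. Screening by *sup*-HSIC lets each feature choose its own response kernel, and we determine what this freedom costs. For Gaussian copula designs it costs only a universal constant: the squared scores sum to at most $672\,\lambda_{\max}(\Sigma)$, for any number of features and any response in any Hilbert space. For every $\Sigma$ this is sharp up to the constant. Thresholding at $cn^{-\kappa}$ therefore retains $O(n^{2\kappa}\lambda_{\max}(\Sigma))$ features. For general designs we show that control of any moment of order $q>2$ suffices, with the optimal dependence on $q$. Second moments alone cost exactly a squared logarithm. In particular, the sum of squared scores is bounded for four-wise independent features, but can be of order $\log^2p$ for $p$ three-wise independent ones.

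## 1 Introduction

Marginal screening scores each of $p$ features against a response and keeps those whose score, estimated from $n$ samples, exceeds a threshold $cn^{-\kappa}$. Since Fan and Lv (2008), its theory has had two parts: the relevant features survive, and few features survive in total. Fan and Song (2010), for generalized linear models, and Fan et al. (2011), for additive models, bound the number of survivors by $O(n^{2\kappa}\lambda_{\max})$. Here $\lambda_{\max}$ is the largest eigenvalue of a suitable covariance matrix of the design. Liu et al. (2016, Theorem 2.4) give a model-free bound of this form for kernel canonical correlation, with a single kernel on the response. The principle behind such bounds is that one random vector cannot be well correlated with many nearly orthogonal directions.

Balasubramanian et al. (2013) proposed to score each feature by *sup*-HSIC, the supremum of the Hilbert–Schmidt independence criterion over a family of kernels. Their procedure generalizes the distance-based screening of Li et al. (2012), and they prove that it keeps the relevant features. Their bound on the number of survivors is $O(n^\kappa pA)$, where $A$ bounds the kernels. For fixed $A$ this does not improve on $p$. Taking $A$ small does not help, because every score is at most $2A$ and the minimum signal condition then fails.

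The usual argument does not fill this gap. The supremum is taken separately for each feature, so different features may look at the response at entirely different scales. Summing Bessel's inequality over a grid of bandwidths multiplies the bound by the size of the grid. This suggests a question: *can many more features pass the screen when each one chooses the bandwidth of the response?*

Our main result is a Bessel inequality with the supremum inside the sum. Let $\omega_r$ be the population *sup*-HSIC score of feature $r$. We prove that
$$\sum_{r=1}^p\omega_r^2\le 42\Big(\frac q{q-2}\Big)^2\Lambda_q\qquad(q>2),$$
where $\Lambda_q$ is an $L^q$ analogue of the largest eigenvalue of the design. For Gaussian and other radial kernels, nothing is assumed about the law of the response, its dimension, its relation to the features, or the range of bandwidths. For Gaussian copula designs we recover the classical size $O(n^{2\kappa}\lambda_{\max})$. Under the second-moment condition of the earlier work, the classical size bound is false for *sup*-HSIC, and the correct worst-case order is $n^{2\kappa}\log^2n$. To our knowledge these results are new even for a scalar response.

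The proof follows the strategy of Stein (1970) of comparing a semigroup with its averages through a square function. Here the averages are Laplace kernels, which come from nested random partitions (Balog et al., 2016; O'Reilly and Tran, 2022). We control them by the Rademacher–Menshov dyadic decomposition, in the form used for square variation by Lewko and Lewko (2012). The main new step is a dimension-free bound on the square function. Related work of Junge and Xu (2007) gives maximal inequalities for semigroups of operators in Schatten norms, where a constant with a double pole also appears. Those norms see only $L^2$ geometry, and Section 5 shows that this is not enough for a bound free of $p$.

Section 2 fixes notation, and Section 3 describes the screening rule and the fixed-kernel bound. Section 4 contains the main inequality and its consequences for the selected set. Section 5 treats designs with only second-moment control. Two lemmas are proved in the appendix.

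## 2 Kernel families and *sup*-HSIC

Let $X_1,\dots,X_p$ be real features and let $Y$ take values in a separable Hilbert space. This covers vectors and curves. After an embedding, it also covers graphs or rankings with a semi-metric of negative type. All kernels are measurable and have separable reproducing kernel Hilbert spaces (RKHS).

Given a kernel $k_r$ for the $r$th feature, put $\xi_r=k_r(\cdot,X_r)-\mathsf E\,k_r(\cdot,X_r)$. For a kernel $l$ on the response, HSIC (Gretton et al., 2005) is
$$\gamma_r^2(k_r,l)=\big\|\mathsf E[\xi_r\otimes l(\cdot,Y)]\big\|^2=\mathsf E\big[\langle\xi_r,\xi_r'\rangle\, l(Y,Y')\big],\tag{1}$$
where primes denote an independent copy. This is linear in $l$. Also, $\gamma_r\ge|\mathrm{Cov}(f(X_r),g(Y))|$ whenever $f$ and $g$ have unit norm in their RKHSs. The *sup*-HSIC score (Sriperumbudur et al., 2009; Balasubramanian et al., 2013) is
$$\omega_r=\sup\{\gamma_r(k,l):k\in\mathcal K_{\mathcal X},\ l\in\mathcal K_{\mathcal Y}\}.$$

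We consider two families on the response. The family $\mathcal K_{\rm rad}$ consists of all kernels $\int e^{-\sigma\|y-y'\|^2}d\nu(\sigma)$ with $\nu$ a probability measure on $[0,\infty)$. It contains the Gaussian, Laplace and Matérn kernels at all bandwidths. The family $\mathcal K_{\rm dist}$ consists of the distance kernels
$$l_\beta(y,y')=\tfrac12\big(\|y\|^{2\beta}+\|y'\|^{2\beta}-\|y-y'\|^{2\beta}\big),\qquad 0<\beta\le1.$$
Together they cover both families used in the experiments of Balasubramanian et al. (2013).

## 3 Screening and Bessel's inequality

Let $\widehat\omega_r$ be the score computed from the empirical law of $n$ independent samples. The selected set is
$$\widehat{\mathcal M}=\{r:\widehat\omega_r\ge\tau\},\qquad \tau=cn^{-\kappa},\quad 0\le\kappa<1/2.$$
Its size must depend on the redundancy of the design, since copies of one feature are selected together. We measure redundancy as follows.

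**Definition 1.** For $2\le q<\infty$, let $\Lambda_q$ be the smallest constant such that
$$\Big\|\sum_r\big(f_r(X_r)-\mathsf Ef_r(X_r)\big)\Big\|_{L^q}^2\le\Lambda_q\sum_r\|f_r\|_{k_r}^2$$
for all $k_1,\dots,k_p\in\mathcal K_{\mathcal X}$ and all $f_r$ in the RKHS of $k_r$.

These constants do not involve $Y$, and they increase with $q$. For a single feature kernel, $\Lambda_2$ is the largest eigenvalue of the covariance operator used by Liu et al. (2016).

Throughout, we write
$$\theta=1-2/q,\qquad\alpha=1+\theta,$$
so that $2/\alpha$ is the exponent conjugate to $q$. Fix $k_1,\dots,k_p$, and for a real random variable $g$ put $N_r(g)=\|\mathsf E[\xi_rg]\|$. Then $(\sum_rN_r(g)^2)^{1/2}$ is the supremum of $\mathsf E[g\sum_r\langle f_r,\xi_r\rangle]$ over $\sum_r\|f_r\|_{k_r}^2\le1$. Hölder's inequality gives
$$\sum_rN_r(g)^2\le\Lambda_q\big(\mathsf E|g|^{2/\alpha}\big)^\alpha.\tag{2}$$
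Applying the case $q=2$ to each coordinate of a Hilbert-valued variable $\Psi$ gives
$$\sum_r\|\mathsf E[\xi_r\otimes\Psi]\|^2\le\Lambda_2\,\mathsf E\|\Psi\|^2.\tag{3}$$
Thus $\sum_r\gamma_r^2(k_r,l)\le\Lambda_2$ for any one kernel $l$ bounded by 1. Our task is to let $l$ depend on $r$.

## 4 Theoretical analysis

We use two assumptions.

**A1** $k(x,x)\le1$ for all $x$ and all $k\in\mathcal K_{\mathcal X}$.

**A2** Either $\mathcal K_{\mathcal Y}\subseteq\mathcal K_{\rm rad}$, or $\mathcal K_{\mathcal Y}\subseteq\mathcal K_{\rm dist}$ and $\|Y\|\le1/2$.

Distance kernels are bounded only on bounded sets, and the radius $1/2$ is a normalization. No complexity condition is placed on $\mathcal K_{\mathcal X}$.

**Theorem 4.1.** *Under* **A1** *and* **A2***, for every $q>2$ and every joint law of $(X,Y)$,*
$$\sum_{r=1}^p\omega_r^2\le42\Big(\frac q{q-2}\Big)^2\Lambda_q.$$

*Proof.* It suffices to prove the bound for arbitrary fixed $k_1,\dots,k_p$, with the supremum taken only over response kernels. Define
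$$H_r(\sigma)=\mathsf E\big[\langle\xi_r,\xi_r'\rangle e^{-\sigma\|Y-Y'\|^2}\big],\qquad L_r(s)=\mathsf E\big[\langle\xi_r,\xi_r'\rangle e^{-s\|Y-Y'\|}\big],$$
and $h_r(u)=H_r(e^{2u})^{1/2}$. Note that $H_r(0)=0$.

*Radial kernels.* By linearity in (1), it is enough to show
$$\sum_r\sup_{\sigma>0}H_r(\sigma)\le42\Lambda_q/\theta^2.\tag{4}$$
If finitely valued variables converge to $Y$ almost surely, the corresponding functions $H_r$ converge pointwise. The left side of (4) is lower semicontinuous under this convergence. We may therefore assume that $Y$ takes finitely many values, and hence lies in some $\mathbb R^d$. Lemmas 1 and 2 of the appendix then show that each $h_r$ is locally Lipschitz and that
$$\sum_r\sup_{s>0}L_r(s)\le\frac{24\Lambda_q}{\theta^2},\qquad\sum_r\int_{\mathbb R}h_r'(u)^2\,du\le\frac{5\Lambda_q}{2\theta}.\tag{5}$$

Let $G$ be standard normal and let $\zeta=-\log|G|$. The identity $\mathsf Ee^{-t/G^2}=e^{-\sqrt{2t}}$ gives
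$$L_r(\sqrt2e^u)=\mathsf E\,h_r(u+\zeta)^2.$$
The density of $|G|$ is at most $\sqrt{2/\pi}$, and $\log x\le x^2/(2e)$. Hence $\mathsf E|\zeta|\le\sqrt{2/\pi}+1/(2e)<1$. By Cauchy–Schwarz,
$$h_r(u)\le h_r(u+\zeta)+|\zeta|^{1/2}\|h_r'\|_{L^2(\mathbb R)}.$$
Taking the $L^2$ norm in $\zeta$ and then the supremum in $u$ gives
$$\sup_uh_r(u)\le\sup_sL_r(s)^{1/2}+\|h_r'\|_{L^2(\mathbb R)}.$$
Now take the $\ell^2$ norm in $r$ and use (5). Since $\theta\le1$ and $(\sqrt{24}+\sqrt{5/2})^2<42$, we obtain (4).

*Distance kernels.* Put $\rho=\|Y-Y'\|^2$. For $\beta<1$,
$$\rho^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-e^{-\sigma\rho})\,\sigma^{-1-\beta}d\sigma.$$
Since $\mathsf E\xi_r=0$, it follows that
$$\gamma_r^2(k_r,l_\beta)=\frac{\beta}{2\Gamma(1-\beta)}\int_0^\infty \frac{H_r(\sigma)}{\sigma^{1+\beta}}\,d\sigma\le\frac12\sup_\sigma H_r(\sigma)+\sup_{0<\sigma\le1}\frac{H_r(\sigma)}\sigma.$$
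Here we split the integral at 1 and used $\Gamma(1-\beta)\ge1$ and $\Gamma(2-\beta)\ge1/2$. The bound extends to $\beta=1$ by continuity.

Expanding the exponential bounds the last supremum by $\sum_{j\ge1}|\mathsf E[\langle\xi_r,\xi_r'\rangle\rho^j]|/j!$. The variable $\rho$ is the inner product of
$$\big(2\|Y\|^2,\ \tfrac12,\ \sqrt2\,Y\big)\quad\text{and}\quad\big(\tfrac12,\ 2\|Y'\|^2,\ -\sqrt2\,Y'\big),$$
and both vectors have norm at most 1. Apply (3) to their $j$th tensor powers. Cauchy–Schwarz then gives $\sum_r|\mathsf E[\langle\xi_r,\xi_r'\rangle\rho^j]|\le\Lambda_2$. With (4), the total is at most $21\Lambda_q/\theta^2+(e-1)\Lambda_2\le42\Lambda_q/\theta^2$. □

We next evaluate the bound for a standard class of designs. Call $X$ a *Gaussian copula design* if $X_r=T_r(Z_r)$, where the $T_r$ are measurable and $Z\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$. Independent features are the case $\Sigma=I$.

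**Theorem 4.2.** *Assume* **A1** *and* **A2***, and write $\lambda=\lambda_{\max}(\Sigma)$. For a Gaussian copula design and any response,*
$$\sum_r\omega_r^2\le672\,\lambda.$$
*Conversely, suppose that both families contain the Gaussian kernels. For every $\Sigma$ and $X\sim N(0,\Sigma)$, some real response has $\sum_r\omega_r^2\ge\lambda/64$.*

*Proof.* Chen et al. (2015, Theorem 1(i)) show that $\Sigma\preceq\lambda I$ implies
$$\mathsf E\prod_rF_r(Z_r)\le\prod_r\big(\mathsf EF_r(Z_r)^\lambda\big)^{1/\lambda}$$
for all nonnegative measurable $F_r$. Let $S=\sum_r(f_r(X_r)-\mathsf Ef_r(X_r))$ and $v=\lambda\sum_r\|f_r\|_{k_r}^2$. By **A1**, $|f_r|\le\|f_r\|_{k_r}$. The displayed inequality and Hoeffding's lemma give $\mathsf Ee^{tS}\le e^{t^2v/2}$ for all real $t$. Therefore
$$\mathsf ES^4\le\int_0^\infty8x^3e^{-x^2/(2v)}dx=16v^2.$$
So $\Lambda_4\le4\lambda$, and Theorem 4.1 with $q=4$ gives the upper bound.

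For the converse, let $a$ be a unit top eigenvector of $\Sigma$ and let $Y=a^\top X/\sqrt\lambda$. Then $Y$ is standard normal, and its correlation with $X_r$ is $c_r=\sqrt\lambda\,a_r$. The function $f(x)=xe^{-x^2/2}$ has unit norm in the RKHS of $e^{-(x-x')^2/2}$. A Gaussian integral gives $\mathrm{Cov}(f(X_r),f(Y))=c_r(4-c_r^2)^{-3/2}$. Hence
$$\omega_r\ge\sqrt\lambda\,|a_r|/8.\tag{6}$$
Squaring and summing completes the proof. □

The moment $\mathsf ES^4$ depends only on the laws of four features at a time. Thus $\sum_r\omega_r^2\le672$ also holds for all four-wise independent features.

### 4.1 The size of the selected set

Let $\varepsilon=\max_r|\widehat\omega_r-\omega_r|$. Let $B$ be any upper bound on $\sum_r\omega_r^2$, such as those of Theorems 4.1 and 4.2.

**Theorem 4.3.**

*(i) If $\varepsilon\le\tau/2$, then $\widehat{\mathcal M}$ contains every $r$ with $\omega_r\ge3\tau/2$, and $|\widehat{\mathcal M}|\le4B/\tau^2$.*

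*(ii) The $s$ features with the largest empirical scores include every $r$ with $\omega_r>2\varepsilon+\sqrt{B/s}$.*

*Proof.* In (i) the inclusion is immediate, and each selected feature contributes at least $\tau^2/4$ to $\sum_r\omega_r^2$. In (ii), if such an $r$ were left out, then $s$ features would have population score at least $\omega_r-2\varepsilon>\sqrt{B/s}$. Their squared scores would sum to more than $B$. □

The error $\varepsilon$ is controlled by Balasubramanian et al. (2013, Theorem 4.1 and the discussion after it). Suppose that $Y\in\mathbb R^d$ and that the two families and their product are bounded VC-subgraph classes, as the Gaussian families are. Their result gives $\Pr(\varepsilon>\tau/2)=O(p\,e^{-c_1n^{1-2\kappa}})$ for some $c_1>0$.

For Gaussian kernels and a Gaussian copula design with $\log p=o(n^{1-2\kappa})$, we conclude that
$$\Pr\big(|\widehat{\mathcal M}|\le2688\,c^{-2}\,n^{2\kappa}\lambda_{\max}(\Sigma)\big)\to1.$$
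Sure screening holds simultaneously under their signal condition, that $\omega_r\ge2\tau$ for all relevant $r$. For example, their design $\Sigma_{ij}=0.8^{|i-j|}$ has $\lambda_{\max}\le9$. It retains $O(n^{2\kappa})$ features however the response is generated.

The order $\lambda/\tau^2$ is attained. Given $\lambda\ge1$ and $\tau\le1/17$, take $s=\lfloor\lambda/(144\tau^2)\rfloor$ equicorrelated Gaussian features with correlation $(\lambda-1)/(s-1)$. Their top eigenvalue is $\lambda$, and (6) gives $\omega_r\ge3\tau/2$ for all of them.

## 5 Designs with only second-moment control

For a fixed kernel, (3) needs only $\Lambda_2$. We now find what $\Lambda_2$ alone gives for *sup*-HSIC.

### 5.1 Upper bound

**Theorem 5.1.** *Assume* **A1***,* **A2** *and $\Lambda_2>0$. Every set $\mathcal S$ of $s$ features satisfies*
$$\sum_{r\in\mathcal S}\omega_r^2\le115\,\Lambda_2\log^2(e+4s/\Lambda_2).$$
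*Consequently, for a universal constant $C_0$ and all $0<t\le1$,*
$$|\{r:\omega_r\ge t\}|\le C_0\,\Lambda_2\,t^{-2}\log^2(e/t).$$

*Proof.* Restrict Definition 1 to $\mathcal S$ and normalize $\sum_r\|f_r\|_{k_r}^2=1$. The centered sum $S$ satisfies $\|S\|_2^2\le\Lambda_2$ and $\|S\|_\infty^2\le4s$. Hence
$$\|S\|_q^2\le\Lambda_2^{1-\theta}(4s)^\theta.\tag{7}$$
For $\theta=1/\log(e+4s/\Lambda_2)$ the right side is at most $e\Lambda_2$. Apply Theorem 4.1 and use $42e<115$.

For $\mathcal S=\{r:\omega_r\ge t\}$, the ratio $x=s/\Lambda_2$ then satisfies $x\le115\,t^{-2}\log^2(e+4x)$. This first gives $x=O(t^{-4})$, and substituting back gives the second claim. □

### 5.2 Lower bound

The squared logarithm occurs even when every three features have the law of three independent standard normals. The construction is modelled on the classical examples showing that the Rademacher–Menshov theorem is sharp. It uses the sine transform of Krivine (1979) to cancel correlations exactly.

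**Theorem 5.2.** *Suppose that both families contain the Gaussian kernels. For every $p\ge2$ there are three-wise independent standard normal features and a real response such that*
$$\omega_r\ge\frac{\log p}{170\sqrt p}\qquad\text{for all }1\le r\le p.$$

*Proof.* Put $M=\lfloor\sqrt p\rfloor$ and $t_r=\frac14+\frac r{2p}$, and define
$$\phi_r(u)=\frac1{\sqrt p}\sum_{j=1}^M\sin\big(2\pi j(t_r-u)\big),\qquad 0\le u\le1.$$
These functions have mean zero and are bounded by 1. Since $t_r\in[\frac14,\frac34]$, every partial sum of $\sum_j\cos(2\pi jt_r)$ is at most $\frac1{2\sin\pi t_r}-\frac12<\frac14$. Summation by parts gives $\sum_{j\le M}j^{-1}\cos(2\pi jt_r)\le\frac14$. Therefore
$$\int_0^{t_r}\phi_r=\frac1{2\pi\sqrt p}\sum_{j=1}^M\frac{1-\cos2\pi jt_r}{j}\ge\frac{3}{8\pi\sqrt p}\sum_{j=1}^M\frac1j\ge\frac{3\log p}{16\pi\sqrt p}.\tag{8}$$

*The features.* The Gram matrix of the $\phi_r$ has entries
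$$P_{rs}=\frac1{2p}\sum_{j=1}^M\cos\frac{2\pi j(r-s)}{2p}.$$
It is a principal submatrix of a $2p\times2p$ circulant matrix whose eigenvalues are $0$ and $1/2$, because $M<p$. Thus $0\preceq P\preceq I/2$. The matrix $P^0$ obtained by setting its constant diagonal to zero has operator norm at most $1/2$.

The operator norm is submultiplicative for entrywise products. So the entrywise sine of $\pi P^0/2$ has norm at most $\sinh(\pi/4)<1$, and $\Omega=I-\sin(\pi P^0/2)$, with the sine taken entrywise, is a correlation matrix. Let $\eta$ be the vector of signs of an $N(0,\Omega)$ vector. For $r\ne s$,
$$\mathsf E\eta_r\eta_s=\tfrac2\pi\arcsin\Omega_{rs}=-P_{rs}.$$

Let $U$ be uniform on $[0,1]$ and independent of $\eta$, and toss an independent fair coin. On heads, put $\epsilon=\eta$. On tails, let the $\epsilon_r$ be signs that are conditionally independent given $U$, with means $\phi_r(U)$. Then
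$$\mathsf E[\epsilon_r\mid U]=\phi_r(U)/2,\qquad \mathsf E\epsilon_r\epsilon_s=0\quad(r\ne s).$$
Let $\chi$ be a further independent fair sign. Every product of one, two or three distinct variables $\chi\epsilon_r$ has mean zero, so these are three-wise independent fair signs. Put $X_r=\chi\epsilon_r|G_r|$, where the $G_r$ are standard normal and independent of each other and of everything else. The $X_r$ are then three-wise independent standard normals.

*The response.* Let $\iota=\lceil4pU\rceil$ if $\chi=1$, and $\iota=4p+1$ otherwise. Put $Y=A^\iota$ for a large number $A$. With $i_r=p+2r$ we have $\{\iota\le i_r\}=\{\chi=1,\ U\le t_r\}$. For feature $r$ choose $\sigma=A^{-2i_r-1}$. As $A\to\infty$,
$$e^{-\sigma(Y-Y')^2}\to\mathbf 1\{\iota\le i_r\}\mathbf 1\{\iota'\le i_r\}+\mathbf 1\{\iota=\iota'>i_r\}.$$
The second term is a positive semidefinite kernel, so its contribution to (1) is nonnegative. Take $f(x)=xe^{-x^2/2}$ as before, and note that $\mathsf Ef(|G_r|)=1/\sqrt{2\pi}$. By (8),
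$$\liminf_{A\to\infty}\omega_r\ge\mathsf E\big[f(X_r)\mathbf 1\{\iota\le i_r\}\big]=\frac1{4\sqrt{2\pi}}\int_0^{t_r}\phi_r\ge\frac{3\log p}{64\pi\sqrt{2\pi p}}.$$
Since $64\pi\sqrt{2\pi}/3<169$, one sufficiently large $A$ works for all $r$. □

These designs have $\Lambda_2\le1$ under **A1**, so both bounds of Theorem 5.1 have the right order. For $0<\kappa<1/2$, take $p$ to be a small multiple of $n^{2\kappa}\log^2n$. Gaussian-kernel screening then retains all $p$ features with probability tending to one.

The example also shows that the dependence on $q$ in Theorem 4.1 is optimal up to a universal factor. For $p=\lceil e^{1/\theta}\rceil$, inequality (7) gives $\Lambda_q\le8e$, while $\sum_r\omega_r^2\ge(170\,\theta)^{-2}$.

## 6 Discussion

For Gaussian copula designs, letting every feature tune the response kernel does not change the worst-case order of the selected set. Unlike the fixed-kernel bound, this fact depends on more than the pairwise, or even three-wise, laws of the features.

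Independence of the response dimension relies on having a single scale parameter. If each coordinate of $Y$ has its own bandwidth, then $Y=X\sim N(0,I_p)$ gives $\omega_r\ge1/8$ for every $r$. The sharp growth with the number of bandwidths remains open, as do the best numerical constants and size bounds for iterative screening.

## Appendix

In both lemmas $Y$ has finite support $\mathcal F\subset\mathbb R^d$, the feature kernels are fixed, and $0<\theta<1$.

### A.1 Laplace kernels

**Lemma 1.** $\sum_r\sup_{s>0}L_r(s)\le24\Lambda_q/\theta^2$.

*Proof.* For a standard Gaussian vector $G$,
$$\|y-y'\|=\sqrt{\pi/2}\ \mathsf E\int_{\mathbb R}\big|\mathbf 1\{G\cdot y\le t\}-\mathbf 1\{G\cdot y'\le t\}\big|\,dt.$$
So on $\mathcal F$ we can write $\|y-y'\|=\sum_Ec_E|\mathbf 1_E(y)-\mathbf 1_E(y')|$, where $E$ runs over the nonempty proper subsets of $\mathcal F$ and $c_E\ge0$.

Give each $E$ an independent exponential clock of rate $c_E$. Let $\Pi_s$ be the partition generated by the sets whose clocks have rung by time $s$. Two points share a cell of $\Pi_s$ with probability $e^{-s\|y-y'\|}$, so
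$$L_r(s)=\mathsf E_\Pi\sum_{A\in\Pi_s}N_r(\mathbf 1\{Y\in A\})^2.\tag{9}$$

Fix the clocks. The partitions are nested, so $\mathcal F$ can be ordered so that every cell of every $\Pi_s$ consists of consecutive points. In this order, assign to the points $y$ consecutive subintervals of $[0,1)$ of lengths $\Pr(Y=y)$. Using independent randomness, draw $U$ uniformly from the interval assigned to $Y$. Then $U$ is uniform on $[0,1)$, and each event $\{Y\in A\}$ in (9) equals $\{U\in I_A\}$ for an interval $I_A$.

Up to a null set, $I_A$ is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. Different cells of $\Pi_s$ use different dyadic intervals. Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. Since $N_r$ is a continuous seminorm on $L^1$, Minkowski's inequality gives
$$\Big(\sum_{A\in\Pi_s}N_r(\mathbf 1\{Y\in A\})^2\Big)^{1/2}\le\sum_{j\ge0}\Big(2\sum_{I\in\mathcal D_j}N_r(\mathbf 1\{U\in I\})^2\Big)^{1/2}.$$
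The right side does not depend on $s$. By Minkowski's inequality and (2), its $\ell^2$ norm in $r$ is at most
$$\sum_{j\ge0}\big(2\cdot2^j\Lambda_q2^{-j\alpha}\big)^{1/2}=\frac{\sqrt{2\Lambda_q}}{1-2^{-\theta/2}}\le\frac{\sqrt{2\Lambda_q}}{(1-2^{-1/2})\,\theta}\le\frac{\sqrt{24\Lambda_q}}\theta.$$
Square this bound, average over the clocks, and use (9). □

### A.2 A dimension-free square function bound

**Lemma 2.** *Each $h_r$ is locally Lipschitz, and $\sum_r\int_{\mathbb R}h_r'(u)^2du\le5\Lambda_q/(2\theta)$.*

We write $h_r$ as an $L^2(\mathbb R^d)$ norm and differentiate along the flow of a posterior mean. Only centered posterior moments then appear, and the dimension never enters. Identity (13) below is a form of the heat-flow monotonicity of Bennett et al. (2006). At $\theta=0$, identity (14) reduces to the formula for the derivative of the minimum mean-square error in Gaussian noise (see Guo et al., 2011).

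*Proof.* **Step 1: notation.** After translating $u$, we may assume that $h_r(u)^2=H_r(\alpha e^{2u}/8)$. For $z\in\mathbb R^d$ put
$$y=e^uY,\qquad\varphi=c_de^{-\|z-y\|^2/2},\qquad m=\mathsf E\varphi,$$
where $c_d$ is chosen so that $\int\varphi^\alpha dz=1$. The integral of the product of $\varphi^{\alpha/2}$ at two points $y,y'$ is $e^{-\alpha\|y-y'\|^2/8}$. Hence
$$h_r^2=\int\|F_r\|^2dz,\qquad F_r=\mathsf E[\xi_r\varphi^{\alpha/2}].$$

Write $\mathsf E_zf=\mathsf E[\varphi f]/m$ for the posterior expectation, and define
$$b=\mathsf E_zy,\quad w=y-b,\quad a=z-b,\quad C=\mathsf E_zww^\top,\quad V=\operatorname{tr}C.$$
The quantities $m,b,a,C,V$ depend only on $(u,z)$, and $\mathsf E_zw=0$. Differentiating in $z$ gives
$$\nabla b=C,\quad\nabla w=-C,\quad\nabla a=I-C,\quad\nabla\log\varphi=w-a,\quad\nabla\log m=-a.$$
Let $D=\partial_u+b\cdot\nabla$. Since $\partial_u\log\varphi=(z-y)\cdot y$, we have
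$$D\log\varphi=T:=a\cdot w-\|w\|^2,\qquad D\log m=\mathsf E_zT=-V.$$
Since $\operatorname{div}b=V$, integration by parts gives
$$\frac d{du}\int f\,dz=\int(Df+Vf)\,dz.\tag{10}$$
Because $\mathcal F$ is finite, $b$ and its derivatives grow at most polynomially in $z$, while $\varphi$ and $m$ have Gaussian tails, locally uniformly in $u$. This justifies every differentiation and integration by parts used here.

Finally, put
$$\mu[f]=\int m^\alpha\,\mathsf E_zf\,dz=\mathsf E\int m^\theta\varphi f\,dz,$$
and define four nonnegative functions of $u$:
$$J=\mu[1],\qquad K=\mu[V]=\mu[\|w\|^2],\qquad Q=\mu[\operatorname{tr}C^2],\qquad W=\mu[\|w\|^4].$$

**Step 2: removing the features.** Let $S=\alpha T+V$. By (10),
$$(h_r^2)'=\int\big\langle F_r,\ \mathsf E[\xi_r\varphi^{\alpha/2}S]\big\rangle\,dz,$$
so $|(h_r^2)'|\le h_r\big(\int N_r(\varphi^{\alpha/2}S)^2dz\big)^{1/2}$. Apply this to $(h_r^2+\delta)^{1/2}$ and let $\delta\downarrow0$. It follows that $h_r$ is locally Lipschitz and that $4h_r'^2\le\int N_r(\varphi^{\alpha/2}S)^2dz$ almost everywhere. By (2) and Jensen's inequality,
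$$4\sum_rh_r'^2\le\Lambda_q\int m^\alpha\big(\mathsf E_z|S|^{2/\alpha}\big)^\alpha dz\le\Lambda_q\,\mu[S^2].\tag{11}$$
It remains to show that $\int\mu[S^2]\,du\le10/\theta$.

**Step 3: computing $\mu[S^2]$.** Put $R=\alpha\,a\cdot w-\|w\|^2+V$, so that $S=R-\theta\|w\|^2$. The formulas of Step 1 give $\operatorname{div}(m^\theta\varphi\,w)=-m^\theta\varphi R$. Therefore
$$\mu[Rf]=\mu[w\cdot\nabla f].$$
Taking $f=\|w\|^2$ gives $\mu[R\|w\|^2]=-2\mu[w^\top Cw]=-2Q$. For $f=R$, we compute
$$w\cdot\nabla R=\alpha\|w\|^2+(2-\alpha)\,w^\top Cw-\alpha\,a^\top Cw+w\cdot\nabla V.$$
The last two terms vanish under $\mathsf E_z$, so $\mu[R^2]=\alpha K+(1-\theta)Q$. Expanding $S^2$ now gives
$$\mu[S^2]=\alpha K+(1+3\theta)Q+\theta^2W\le2K+2(2Q+\theta W).\tag{12}$$
We also record that $\mu[S\|w\|^2]=-(2Q+\theta W)$.

**Step 4: integrating over scales.** Applying (10) to $m^\alpha$ gives
$$J'=-\theta K.\tag{13}$$
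By Jensen's inequality, $0\le J\le\mathsf E\int\varphi^\alpha dz=1$. Hence $\int_{\mathbb R}K\,du\le1/\theta$.

Next apply (10) to $m^\theta\varphi\|w\|^2$ and take expectations:
$$K'=\mu\big[D\|w\|^2\big]+\mu\big[\|w\|^2\big(T+(1-\theta)V\big)\big].$$
We have $Dw=w+(b-Db)$, and $b-Db$ depends only on $(u,z)$. The first term is therefore $2K$. In the second term, $T+(1-\theta)V=(S-\theta^2V)/\alpha$. Using the value of $\mu[S\|w\|^2]$ from Step 3, we obtain
$$\alpha K'=2\alpha K-(2Q+\theta W)-\theta^2\mu[V^2].\tag{14}$$

Now $0\le K(u)\le e^{2u}\operatorname{diam}(\mathcal F)^2$, so $K(u)\to0$ as $u\to-\infty$. Integrate (14) over $(-\infty,u_1]$, discard the nonnegative terms $\alpha K(u_1)$ and $\theta^2\int\mu[V^2]$, and let $u_1\to\infty$. This gives
$$\int_{\mathbb R}(2Q+\theta W)\,du\le2\alpha\int_{\mathbb R}K\,du\le\frac4\theta.$$
By (12), $\int\mu[S^2]\,du\le2/\theta+8/\theta=10/\theta$. Together with (11), this proves the lemma. □
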